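\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sH}{\mathsf{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\dW}{\cdot d\mathbf{W}}

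\title{\bf A sharp solvability threshold for overlapping information linear-quadratic Stackelberg stochastic differential games with competing leaders and followers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We study a linear-quadratic (LQ) Stackelberg stochastic differential game with finitely many leaders and followers, each observing an arbitrary subset of the driving Brownian motions. The state and all controls may enter the diffusion. The coefficients are deterministic and bounded, the state weights are nonnegative, and the control weights are uniformly positive. To each group of players we attach a conflict index: the product of the dispersion of its control channels, the dispersion of its state weights, and an input-output gain. If both indices are below $2$, then a system of coupled Riccati equations is uniquely solvable on the whole horizon, and it gives the unique open-loop Stackelberg-Nash equilibrium in state-estimate feedback form. In the theorem of Si and Shi for two leaders and two followers, Riccati solvability and several invertibility conditions were hypotheses. The constant $2$ cannot be increased for either group. Already in the scalar model of Si and Shi, there may be no equilibrium when the leaders' index equals $2$. In that model, two leaders with nonzero state weights have a unique equilibrium for all dynamics and all followers of index below $2$ if and only if their weights are proportional.

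\vspace{2mm}
\noindent{\bf Keywords:}\quad Stackelberg-Nash equilibrium, multiple leaders, overlapping information, coupled Riccati equations, state-estimate feedback, nonexistence

\section{Introduction}

In a Stackelberg game some players commit to their decisions first, and the others react. The power to commit is often shared. A central bank and a treasury both announce policies to the same private sector, with different instruments and different priorities. Two manufacturers may supply the same retailers while seeing different parts of the market. Such leaders play a Nash game, and each must take account of the followers' reaction to all of them. This paper asks how much the players may disagree before the equilibrium is lost.

The solution concept is due to Stackelberg \cite{St}. Yong \cite{Y02} treated the LQ stochastic game with controls in the diffusion, and obtained a feedback representation provided that a Riccati equation for an enlarged state is solvable. Bensoussan et al. \cite{BCS} solved such an equation under additional conditions, for control-independent diffusion. Hu et al. \cite{HJX} studied the related LQ control of coupled forward-backward stochastic differential equations (FBSDEs). Feng et al. \cite{FHH} compared the operator, Hamiltonian and Riccati formulations of two-person games. L\"u et al. \cite{LMW} recently proved global solvability in several cases for a closed-loop solution concept with one leader, and noted that the open-loop Riccati equation is known to be solvable only in special cases. In the graphon game of Chen and Shi \cite{CS}, Riccati solvability is among the hypotheses of the equilibrium theorem.

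Asymmetric information was considered by Chang and Xiao \cite{CX} for Nash games, and by Shi et al. \cite{SWX16} for Stackelberg games. Shi et al. \cite{SWX20} introduced the overlapping pattern, in which the follower sees $(W_1,W_3)$ and the leader sees $(W_2,W_3)$. They solved a special case with control-independent diffusion and left the general Riccati system open.

Competition within a group raises a separate difficulty, because convex costs do not guarantee an open-loop Nash equilibrium; see Eisele \cite{Ei}. Classical positive results use a short horizon (Lukes and Russell \cite{LR}), proportional weights (see Abou-Kandil et al. \cite{AFIJ}), commutation and monotonicity conditions (Hamad\`ene \cite{Ha}), or a scalar state (Engwerda \cite{En}). The recent $\alpha$-potential approach of Plank and Zhang \cite{PZ} and Hao and Shi \cite{HS} quantifies the asymmetry of the players and produces approximate equilibria.

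Static games with several leaders were studied by Sherali \cite{Sh} and by DeMiguel and Xu \cite{DX}. The work closest to ours is Si and Shi \cite{SS}, on a scalar game with two leaders, two followers and overlapping information. Their main result, \cite[Theorem 3.4]{SS}, is a feedback representation of the equilibrium. It assumes that four coupled asymmetric Riccati equations have a solution, and that four matrices depending on that solution are invertible. They leave the solvability question open, so their theorem does not decide whether an equilibrium exists.

We answer this question negatively in general, and positively below a sharp threshold. Under the boundedness and positivity conditions of Assumption \ref{A1}, we define conflict indices $\kappa_\sF$ and $\kappa_\sL$ for the followers and the leaders, and prove the following.
\begin{itemize}
\item If $\kappa_\sF<2$ and $\kappa_\sL<2$, the equilibrium exists and is unique, the Riccati system is globally solvable, and every matrix to be inverted has a bounded inverse (Theorem \ref{T2}). The dimensions, the numbers of players and the observed sets of Brownian motions are arbitrary. The condition on $\kappa_\sF$ can be dropped if the state is scalar and the followers control only the drift and the noises that they all observe.
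\item The constant $2$ is optimal for both groups (Theorem \ref{T3}). The leaders' counterexample lies in the model of \cite{SS}. The followers' counterexample has a two-dimensional state.
\item In the model of \cite{SS}, with followers as above, we determine exactly which pairs of nonzero state weights of the leaders give a unique equilibrium for all dynamics (Theorem \ref{T4}).
\end{itemize}
Index zero corresponds to the classical proportionality conditions. To our knowledge, the range $0<\kappa<2$ and its sharpness are new even for a Nash game without leaders. Our Riccati system replaces that of \cite{SS}, whose derivation omits a martingale term (Remark \ref{Rdiff}).

The main idea is to split the equilibrium operator into the operator of one averaged control problem and a covariance between channels and weights. The other tools have known origins. The Hilbert space formulation follows \cite{LR,MY}, and the enlarged state follows \cite{Y02,SS}. Our orthogonal projections are those of the Hoeffding decomposition \cite{ES}, and extend the mean-deviation splitting of mean-field LQ control \cite{Y13}. For the link between nonsymmetric Riccati equations and operator invertibility see \cite{KS}, and for the stepwise extension of decoupling fields see \cite{MWZZ}.

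Section 2 describes the game. Section 3 treats the followers, then the leaders, then sharpness. Section 4 concludes, and the Appendix contains the proofs.

\section{Problem formulation}

Fix $T>0$ and a standard Brownian motion $(W_1,\dots,W_d)$ on a complete probability space. Put $\DD=\{1,\dots,d\}$. For $S\subseteq\DD$, let $\cF^S_t$ be the augmented filtration of $(W_i)_{i\in S}$, and let $\cF_t=\cF_t^{\DD}$. For a vector $f=(f_0,\dots,f_d)$ with $d+1$ blocks of equal size, write
\[
f\dW:=f_0\,dt+\sum_{i=1}^d f_i\,dW_i .
\]

Let $\sF$ and $\sL$ be the finite, nonempty, disjoint sets of followers and leaders. Player $j$ observes the Brownian motions indexed by $I_j\subseteq\DD$. The admissible set $\mathcal U_j$ consists of the square integrable, $\cF_t^{I_j}$-progressively measurable processes in $\R^{m_j}$. The state $x\in\R^n$ and the costs are given by
\begin{equation}\label{state}
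dx=\Big(Ax+\sum_{j\in\sF\cup\sL}B_ju_j\Big)\dW,\qquad x(0)=x_0,
\end{equation}
\begin{equation}\label{cost}
J_j=\frac12\E\bigg[\int_0^T\big(\langle Q_jx,x\rangle+\langle R_ju_j,u_j\rangle\big)dt+\langle G_jx(T),x(T)\rangle\bigg].
\end{equation}
Here $A$ has row blocks $A_0,\dots,A_d$, and $B_j$ has row blocks $B_{j0},\dots,B_{jd}$. The next assumption is in force throughout.

\begin{assumption}\label{A1}
The coefficients are deterministic, measurable and bounded. The matrices $Q_j,G_j,R_j$ are symmetric, with $Q_j\ge0$, $G_j\ge0$ and $R_j\ge\delta I$ for some $\delta>0$.
\end{assumption}

Given the leaders' controls $u_\sL$, the followers look for a Nash equilibrium of $(J_j)_{j\in\sF}$. Suppose that there is exactly one for every $u_\sL$, and denote it by $u_\sF^*[u_\sL]$. The leaders then look for a Nash equilibrium $u_\sL^*$ of the costs
\[
u_\sL\longmapsto J_k\big(u_\sF^*[u_\sL],u_\sL\big),\qquad k\in\sL .
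\]
The resulting profile $(u_\sF^*[u_\sL^*],u_\sL^*)$ is an {\it open-loop Stackelberg-Nash equilibrium}.

By the {\it basic model} we mean the setting of \cite{SS}:
\[
n=m_j=1,\quad d=3,\quad \sF=\{1,2\},\quad \sL=\{3,4\},\quad I_1=I_2=\{1,3\},\quad I_3=I_4=\{2,3\}.
\]
In \cite{SS} the weights $R_1,R_2$ may degenerate, subject to a further invertibility hypothesis. We do not treat degenerate control weights.

\section{Main result}

We begin with notation for the filters. Let $\E_S=\E[\,\cdot\,|\cF_T^S]$. This operator integrates out the $W_i$ with $i\notin S$. Hence $\E_S\E_{S'}=\E_{S\cap S'}$, and $\E_S\xi(t)=\E[\xi(t)|\cF_t^S]$ for adapted $\xi$. The operators
\[
\Delta_S:=\prod_{i\in S}\big(I-\E_{\DD\setminus\{i\}}\big)\prod_{i\notin S}\E_{\DD\setminus\{i\}}
\]
are mutually orthogonal projections on $L^2(\cF_T)$, and $\E_{S'}=\sum_{S\subseteq S'}\Delta_S$.

A {\it filtering matrix} is an operator $M=\sum_SM_S(t)\Delta_S$ with bounded measurable deterministic matrices $M_S$. Products, adjoints and inverses are computed separately for each $S$. Linear SDEs and BSDEs with such coefficients are well posed by the usual contraction argument, since each $\Delta_S$ is an $L^2$ contraction that preserves adaptedness.

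Next we introduce the operators of the game. For $t\in[0,T)$ let
\[
\mathcal V_t=L^2_{\cF}(t,T;\R^{n(d+1)}),\qquad \mathcal H_t=L^2_{\cF}(t,T;\R^n)\times L^2(\cF_T;\R^n).
\]
We identify a state process $x$ with $(x,x(T))\in\mathcal H_t$. Define $\cL_t:\mathcal V_t\to\mathcal H_t$ by $\cL_tf=x$, where $dx=(Ax+f)\dW$ and $x(t)=0$. These operators are bounded uniformly in $t$. By It\^o's formula, $\cL_t^*(g,\eta)$ is the solution $p=(p_0,\dots,p_d)$ of
\begin{equation}\label{adj}
-dp_0=(A^\top p+g)\,ds-\sum_{i=1}^dp_i\,dW_i,\qquad p_0(T)=\eta .
\end{equation}
The {\it channel} and the {\it state weight} of player $j$ are the nonnegative self-adjoint operators
\[
\Sigma_j:=B_jR_j^{-1}B_j^\top\E_{I_j}\ \text{ on }\mathcal V_t,\qquad \cQ_j(g,\eta):=(Q_jg,G_j\eta)\ \text{ on }\mathcal H_t .
\]
The channel is a filtering matrix, with $\Sigma_{j,S}=\mathbf 1_{\{S\subseteq I_j\}}B_jR_j^{-1}B_j^\top$.

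Let $\sG$ be either $\sF$ or $\sL$, and suppose that this group acts on the state through uniformly bounded operators $\cK_t:\mathcal V_t\to\mathcal H_t$. Choose $\theta_j>0$ with $\sum_{j\in\sG}\theta_j=1$, and set
\begin{gather*}
\bar\Sigma=\sum_{j\in\sG}\Sigma_j,\qquad \alpha_j=\bar\Sigma^{-1/2}(\theta_j^{-1}\Sigma_j-\bar\Sigma)\bar\Sigma^{-1/2},\\
\bar\cQ=\sum_{j\in\sG}\theta_j\cQ_j,\qquad \beta_j=\bar\cQ^{-1/2}(\cQ_j-\bar\cQ)\bar\cQ^{-1/2}.
\end{gather*}
These products are formed matrix by matrix, using Moore-Penrose inverses. They are bounded because $0\le\Sigma_j\le\bar\Sigma$ and $0\le\theta_j\cQ_j\le\bar\cQ$. Define the two {\it dispersions} and the {\it gain} by
\begin{equation}\label{index}
\sigma=\Big\|\sum_{j\in\sG}\theta_j\alpha_j^2\Big\|^{1/2},\qquad
\rho=\Big\|\sum_{j\in\sG}\theta_j\beta_j^2\Big\|^{1/2},\qquad
\gamma=\sup_{0\le t<T}\big\|\bar\cQ^{1/2}\cK_t\bar\Sigma^{1/2}\big\| .
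\end{equation}
The first two norms are taken on $\mathcal V_0$ and $\mathcal H_0$, and are essential suprema of matrix norms. The {\it conflict index} of the group is
\[
\kappa:=\sigma\rho\gamma .
\]
Its equilibrium operator is
\begin{equation}\label{N}
N_t:=I+\sum_{j\in\sG}\Sigma_j\cK_t^*\cQ_j\cK_t .
\end{equation}
We call such a family {\it uniformly invertible} if every $N_t$ is bijective and $\sup_t\|N_t^{-1}\|<\infty$.

\begin{lemma}\label{L1}
{\rm(i)} Let $\xi\in\mathcal H_t$. Consider the game on $[t,T]$ in which each $j\in\sG$ minimizes $\frac12\langle\cQ_jx,x\rangle+\frac12\langle R_ju_j,u_j\rangle$, where $x=\xi+\cK_tw$ and $w=\sum_{j\in\sG}B_ju_j$. A profile is a Nash equilibrium if and only if
\begin{equation}\label{FOC}
u_j=-R_j^{-1}B_j^\top\E_{I_j}\cK_t^*\cQ_jx,\qquad j\in\sG .
\end{equation}
The map $u\mapsto w$ is a bijection from the Nash equilibria onto the solutions of $N_tw=-\sum_j\Sigma_j\cK_t^*\cQ_j\xi$.

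{\rm(ii)} If $\kappa<2$, then $N_t$ is uniformly invertible, and
\begin{equation}\label{Ninv}
N_t^{-1}=I-\bar\Sigma^{1/2}\Psi_t\bar\cQ^{1/2}\cK_t\quad\text{with}\quad \|\Psi_t\|\le\frac12+\frac{2\kappa}{2-\kappa}.
\end{equation}
\end{lemma}

\begin{Remark}\label{Rindex}
Multiplying the costs $J_j$ by positive constants changes neither the game nor $N_t$. So $\kappa<2$ need only hold for one such normalization and one choice of $\theta$. In particular, we can take $\kappa=0$ if the channels are positive multiples of one another, or if the state weights are. For two players with $\theta=(\frac12,\frac12)$, both dispersions are at most $1$.
\end{Remark}

\subsection{Problem of the followers}

The followers act through $\cK_t=\cL_t$. We mark their quantities with the letter $\sF$.

\begin{assumption}\label{A2}
At least one of the following holds:
\begin{itemize}
\item[\rm(a)] $\kappa_\sF<2$;
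\item[\rm(b)] $n=1$, and $B_{ji}=0$ for all $j\in\sF$ and $i\in\DD\setminus I_*$, where $I_*=\bigcap_{l\in\sF}I_l$.
\end{itemize}
\end{assumption}

\begin{thm}\label{T1}
Under Assumptions \ref{A1} and \ref{A2}, $N_t^\sF$ is uniformly invertible. For every $x_0$ and $u_\sL$, the followers have a unique Nash equilibrium. The resulting state is
\begin{equation}\label{M}
x=\xi+\cM_0\sum_{k\in\sL}B_ku_k,\qquad \cM_t:=\cL_t(N_t^\sF)^{-1},
\end{equation}
where $\xi$ is linear in $x_0$ and does not depend on $u_\sL$.
\end{thm}

\begin{Remark}
In \cite[Lemma 3.1]{SS} the followers' Riccati equations are solved for $B_1=B_2$ and $R_1=R_2$. This is a case with $\kappa_\sF=0$. In the basic model, condition (b) says only that the followers do not control the coefficient of $dW_2$.
\end{Remark}

\subsection{Problem of the leaders}

By \eqref{M}, the leaders play the game of Lemma \ref{L1} with $\cK_t=\cM_t$. This defines $N_t^\sL$ and $\kappa_\sL=\sigma_\sL\rho_\sL\gamma_\sL$. The operator $\cM_t$ is not causal, because the followers react in advance to announced controls. To obtain a feedback we add one forward variable for each leader-follower pair, and consider
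\begin{equation}\label{OS}
\left\{\begin{aligned}
dx&=\Big(Ax-\sum_{l\in\sF\cup\sL}\Sigma_lp^l\Big)\dW,\qquad x(0)=x_0,\\
dy^{kj}&=\big(Ay^{kj}-\Sigma_jp^k\big)\dW,\qquad y^{kj}(0)=0,\\
p^j&=\cL_0^*\cQ_jx,\qquad p^k=\cL_0^*\Big(\cQ_kx+\sum_{j\in\sF}\cQ_jy^{kj}\Big),\qquad j\in\sF,\ k\in\sL .
\end{aligned}\right.
\end{equation}
Put $X=(x,(y^{kj}))$ and $Y=(p^l)_l$, and define
\begin{gather*}
\bA X=\big(Ax,(Ay^{kj})\big),\qquad \bS Y=\Big(\sum_l\Sigma_lp^l,(\Sigma_jp^k)\Big),\qquad \bC Y=(A^\top p^l)_l,\\
\bQ X=\Big((Q_jx)_{j\in\sF},\big(Q_kx+\textstyle\sum_{j\in\sF}Q_jy^{kj}\big)_{k\in\sL}\Big).
\end{gather*}
Define $\bG$ like $\bQ$, with $G_l$ in place of $Q_l$. We group the entries of $\bA X$, $\bS Y$ and $Y$ into blocks numbered $0,\dots,d$. By \eqref{adj}, system \eqref{OS} is the FBSDE
\begin{equation}\label{FB}
\left\{\begin{aligned}
dX&=(\bA X-\bS Y)\dW,\\
-dY_0&=(\bC Y+\bQ X)\,ds-\sum_{i=1}^dY_i\,dW_i,\qquad Y_0(T)=\bG X(T),
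\end{aligned}\right.
\end{equation}
with $X(0)=(x_0,0)$. Filters occur only in $\bS$.

We look for a filtering matrix $P$ such that $Y_0=PX$. Let $\iota v=(v,0,\dots,0)$ denote the embedding into block $0$, and set
\begin{equation}\label{KT}
\begin{aligned}
P_S^\sharp&=\mathrm{diag}\big(0,P_{S\cup\{1\}},\dots,P_{S\cup\{d\}}\big),& D_S&=I+\bS_SP_S^\sharp,\\
K_S&=D_S^{-1}(\bA-\bS_S\iota P_S),&\Theta_S&=\iota P_S+P_S^\sharp K_S .
\end{aligned}
\end{equation}
The Riccati system is
\begin{equation}\label{Ric}
\dot P_S+P_S\iota^\top K_S+\bC\Theta_S+\bQ=0,\qquad P_S(T)=\bG,\qquad S\subseteq\DD .
\end{equation}
It is triangular: the equation for $S$ involves only $S$ and larger sets. A solution is {\it regular} if each $P_S$ is absolutely continuous and each $D_S^{-1}$ exists almost everywhere and is essentially bounded.

For a square integrable adapted $h$ on $[t,T]$, let $X^h$ solve $dX=(\bA X+h)\dW$ with $X(t)=0$. For a given $X$, let $\mathcal Y_tX$ be the solution $Y$ on $[t,T]$ of the backward equation in \eqref{FB}. Put
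\[
\bN_th:=h+\bS\,\mathcal Y_tX^h .
\]

\begin{lemma}\label{L2}
Let $\bA,\bC,\bQ,\bG$ be any bounded measurable deterministic matrices, and $\bS$ any filtering matrix, of compatible sizes. Then \eqref{Ric} has a regular solution on $[0,T]$ if and only if $\bN_t$ is uniformly invertible. There is at most one regular solution.
\end{lemma}

We can now state the main theorem. Let $K_{S,i}$ be the $i$th block of $K_S$, and let $\Theta_S^l$ consist of the rows of $\Theta_S$ that correspond to $p^l$.

\begin{thm}\label{T2}
Let Assumptions \ref{A1} and \ref{A2} hold, and suppose that $\kappa_\sL<2$.
\begin{itemize}
\item[\rm(i)] The Riccati system \eqref{Ric} has a unique regular solution on $[0,T]$.
\item[\rm(ii)] For every $x_0$ there is a unique open-loop Stackelberg-Nash equilibrium, namely
\begin{equation}\label{fb}
u_l^*=-R_l^{-1}B_l^\top\sum_{S\subseteq I_l}\Theta_S^lX_S,\qquad l\in\sF\cup\sL .
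\end{equation}
Here the processes $X_S=\Delta_SX$ solve
\begin{equation}\label{filter}
dX_S=K_{S,0}X_S\,dt+\sum_{i\in S}\big(K_{S,i}X_S+K_{S\setminus\{i\},i}X_{S\setminus\{i\}}\big)dW_i,
\end{equation}
with $X_\emptyset(0)=(x_0,0)$ and $X_S(0)=0$ for $S\ne\emptyset$.
\end{itemize}
Without the condition $\kappa_\sL<2$, statement {\rm(i)} holds if and only if $N_t^\sL$ is uniformly invertible, and {\rm(i)} implies {\rm(ii)}.
\end{thm}

The equations \eqref{filter} with $S\subseteq I_l$ form a closed system, driven by the noises that player $l$ observes. By Remark \ref{Rindex}, the theorem applies on every horizon if each group has proportional channels or proportional state weights. For other groups, the next result bounds the indices in terms of the uncontrolled equation.

\begin{prop}\label{P1}
For $\sG,\sG'\in\{\sF,\sL\}$ let $\ell_{\sG\sG'}=\sup_t\|\bar\cQ_\sG^{1/2}\cL_t\bar\Sigma_{\sG'}^{1/2}\|$. Then $\gamma_\sF=\ell_{\sF\sF}$, and if $\kappa_\sF<2$,
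\[
\gamma_\sL\le\ell_{\sL\sL}+\Big(\frac12+\frac{2\kappa_\sF}{2-\kappa_\sF}\Big)\ell_{\sL\sF}\,\ell_{\sF\sL}.
\]
If $A_0+A_0^\top+\sum_{i=1}^dA_i^\top A_i\le-\lambda I$ and $1+\sum_{i=1}^d|A_i|^2\le a$ for constants $\lambda,a>0$, then
\[
\|\cL_t\|^2\le(1+2a/\lambda)\max\{1,2/\lambda\},
\]
whatever the horizon $T$.
\end{prop}

\begin{Remark}
In the basic model $\bS_{S\cup\{3\}}=\bS_S$, so uniqueness gives $P_{S\cup\{3\}}=P_S$. Four equations for $4\times5$ matrices remain. They can be solved in the order $\{1,2\},\{1\},\{2\},\emptyset$. With $\hat X=\E_{\{1,3\}}X$, $\check X=\E_{\{2,3\}}X$ and $\check{\hat X}=\E_{\{3\}}X$, formula \eqref{fb} becomes
\begin{align*}
u_j^*&=-R_j^{-1}B_j^\top\big[\Theta^j_{\{1\}}(\hat X-\check{\hat X})+\Theta^j_\emptyset\check{\hat X}\big],\qquad j=1,2,\\
u_k^*&=-R_k^{-1}B_k^\top\big[\Theta^k_{\{2\}}(\check X-\check{\hat X})+\Theta^k_\emptyset\check{\hat X}\big],\qquad k=3,4 .
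\end{align*}
\end{Remark}

\begin{Remark}\label{Rdiff}
System \eqref{Ric} is not a rewriting of the equations in \cite{SS}. The ansatz \cite[(3.4)--(3.5)]{SS} leaves the $dW_2$ term out of the remainder $\phi_j$, and this affects the result. For example, take $T=1$, $A=0$, $B_1=B_2=(1,0,1,0)^\top$, $B_3=B_4=0$, $R_1=R_2=G_1=1$ and $Q_1=Q_2=G_2=0$. Then $u_2^*=0$. Since $u_1$ is independent of $W_2$,
\[
2J_1=\E\Big[\Big(x_0+\int_0^1u_1dt\Big)^2+2\int_0^1u_1^2dt\Big],
\]
so $u_1^*\equiv-x_0/3$. Formulas (3.11) and (3.13) of \cite{SS} give instead $u_1(t)=-\tilde P_1(0)x_0/(1+\tilde P_1(t))$, where $\dot{\tilde P}_1=\tilde P_1^2/(1+\tilde P_1)$ and $\tilde P_1(1)=1$. This is not constant when $x_0\neq0$. In \eqref{KT}, unobserved noise is accounted for by the matrices $P_{S\cup\{i\}}$. Our proofs use no result of \cite{SS}.
\end{Remark}

\subsection{Sharpness of the threshold}

A particular game may be solvable although its index exceeds $2$. As a general criterion, however, the bound cannot be relaxed, no matter how small the two positive dispersions are. In the next theorem $\theta=(\frac12,\frac12)$.

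\begin{thm}\label{T3}
Let $\sigma,\rho\in(0,1]$ and $\gamma\ge2$.

{\rm(i)} There is a game in the basic model with piecewise constant coefficients, zero diffusion, identical followers (so $\kappa_\sF=0$) and $(\sigma_\sL,\rho_\sL,\gamma_\sL)=(\sigma,\rho,\gamma)$, which has the following properties. System \eqref{Ric} has a regular solution on $[0,T]$ if and only if $\sigma\rho\gamma<2$. If $\sigma\rho\gamma=2$, there is no Stackelberg-Nash equilibrium for any $x_0\ne0$.

{\rm(ii)} If $\sigma\rho\gamma=2$, there is a game with $n=2$, two followers and $(\sigma_\sF,\rho_\sF,\gamma_\sF)=(\sigma,\rho,\gamma)$, in which the followers have no Nash equilibrium for $u_\sL=0$ and some $x_0$.
\end{thm}

The game in (i) meets all positivity assumptions of \cite{SS}. Their invertibility assumptions hold trivially, because the diffusion vanishes. Those assumptions therefore do not imply that an equilibrium exists.

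Finally, the gain cannot be dispensed with in a criterion based on the leaders' costs, except in the proportional case.

\begin{thm}\label{T4}
In the basic model, fix $T$ and leaders' costs satisfying Assumption \ref{A1}, with $\cQ_3\ne0$ and $\cQ_4\ne0$. The following are equivalent.
\begin{itemize}
\item[\rm(i)] The game has exactly one Stackelberg-Nash equilibrium for every $x_0$ and for all state equations and followers' costs satisfying Assumptions \ref{A1} and \ref{A2}.
\item[\rm(ii)] $\cQ_4=c\,\cQ_3$ for some $c>0$.
\end{itemize}
If {\rm(ii)} fails, some game with these leaders' costs and identical followers has infinitely many equilibria for every $x_0$.
\end{thm}

\section{Conclusion}

With bounded deterministic coefficients, nonnegative state weights and uniformly positive control weights, the game is well posed whenever both conflict indices are below $2$. The Riccati system is then globally solvable, and each player can compute the equilibrium control from the noises that he or she observes. The constant $2$ is optimal, and the model with two leaders and two followers is not solvable in general. We have not treated degenerate or indefinite control weights, random coefficients, or observations that depend on the controls.

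\section*{Appendix}

We write $\|\cdot\|$ for $L^2$ norms and operator norms, and omit the subscript $t$ when it is fixed.

\begin{proof}[Proof of Lemma \ref{L1}]
(i) The cost of player $j$ is a convex quadratic function of $u_j$. Its gradient in the admissible subspace is $R_ju_j+B_j^\top\E_{I_j}\cK^*\cQ_jx$, which gives \eqref{FOC}. Multiplying by $B_j$ and summing gives the equation for $w$. Conversely, let $w$ solve that equation, and define $u_j$ by \eqref{FOC} with $x=\xi+\cK w$. Then $\sum_jB_ju_j=w$, so this is an equilibrium. By \eqref{FOC} it is the only one with total input $w$.

(ii) The operators $\alpha_j,\beta_j$ are self-adjoint, and
\[
\Sigma_j=\theta_j\bar\Sigma^{1/2}(I+\alpha_j)\bar\Sigma^{1/2},\qquad
\cQ_j=\bar\cQ^{1/2}(I+\beta_j)\bar\cQ^{1/2},\qquad
\sum_j\theta_j\alpha_j=0,\qquad\sum_j\theta_j\beta_j=0 .
\]
Put $H=\bar\cQ^{1/2}\cK\bar\Sigma^{1/2}$. On expanding, the terms linear in $\alpha_j$ or $\beta_j$ cancel, so
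\[
\sum_j\Sigma_j\cK^*\cQ_j=\bar\Sigma^{1/2}(H^*+\Upsilon)\bar\cQ^{1/2},\qquad \Upsilon:=\sum_j\theta_j\alpha_jH^*\beta_j .
\]
By the Cauchy-Schwarz inequality,
\[
|\langle\Upsilon y,v\rangle|\le\gamma\sum_j\theta_j\|\beta_jy\|\,\|\alpha_jv\|\le\gamma\rho\sigma\|y\|\,\|v\|,
\]
so $\|\Upsilon\|\le\kappa$.

Write $N=I+UV$ with $U=\bar\Sigma^{1/2}(H^*+\Upsilon)$ and $V=\bar\cQ^{1/2}\cK$. Let $\mathcal R=(I+HH^*)^{-1}$. Then
\[
I+VU=I+HH^*+H\Upsilon=(I+HH^*)(I+\mathcal RH\Upsilon).
\]
The spectral theorem gives $\|\mathcal RH\|^2=\|\mathcal RHH^*\mathcal R\|\le\sup_{s\ge0}s/(1+s)^2=1/4$. Thus $\|\mathcal RH\Upsilon\|\le\kappa/2<1$, and $I+VU$ has an inverse of norm at most $2/(2-\kappa)$. It follows that $N^{-1}=I-U(I+VU)^{-1}V$. This is the formula in \eqref{Ninv}, with $\Psi=(H^*+\Upsilon)(I+VU)^{-1}$.

To estimate $\Psi$, let $y=(I+VU)^{-1}e$. Then $y=\mathcal Re-\mathcal RH\Upsilon y$, and hence
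\[
\Psi e=H^*\mathcal Re+(I-H^*\mathcal RH)\Upsilon y=H^*\mathcal Re+(I+H^*H)^{-1}\Upsilon y .
\]
Therefore $\|\Psi e\|\le\frac12\|e\|+\frac{2\kappa}{2-\kappa}\|e\|$. All bounds are uniform in $t$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{L2}]
We use two standard facts. First, $\E_S$ commutes with time integrals, and
\[
\E_S\int b\,dW_i=\mathbf 1_{\{i\in S\}}\int\E_Sb\,dW_i
\]
for square integrable adapted $b$; see \cite[Lemma 5.4]{Xi}. Second, the solution of a linear BSDE with bounded coefficients, free term $g$ and terminal value $\eta$ satisfies
\begin{equation}\tag{A.1}\label{est}
\E\sup_s|Y_0(s)|^2+\|Y\|^2\le C\,\E\Big[|\eta|^2+\Big(\int|g|\,ds\Big)^2\Big];
\end{equation}
see \cite[Chapter 4]{Zh}.

If $dX=b\dW$, the first fact gives
\begin{equation}\tag{A.2}\label{dDelta}
d\Delta_SX=\Delta_Sb_0\,ds+\sum_{i\in S}(\Delta_S+\Delta_{S\setminus\{i\}})b_i\,dW_i .
\end{equation}
Multiplying by an absolutely continuous $P_S$ and summing over $S$, we get
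\begin{equation}\tag{A.3}\label{Ito}
d(PX)=(\dot PX+P\iota^\top b)\,ds+\sum_{i=1}^d(P^\sharp b)_i\,dW_i .
\end{equation}
Also $K=\bA-\bS\Theta$ by \eqref{KT}. So if $P$ is a regular solution on $[\tau,T]$, the closed-loop pair
\begin{equation}\tag{A.4}\label{cl}
dX=(KX)\dW,\qquad Y=\Theta X
\end{equation}
solves \eqref{FB} on $[\tau,T]$ for any square integrable initial value, and $Y_0=PX$.

{\it Sufficiency.} Suppose that $\|h\|\le c\|\bN_th\|$ for all $t$ and $h$. Below, $C$ depends only on $c$, $T$, the dimensions and the bounds of the coefficients. For $t>0$ put
\[
\zeta_{S,t}=\prod_{i\in S}t^{-1/2}W_i(t),\qquad\text{so that}\qquad \Delta_S\zeta_{S,t}=\zeta_{S,t},\quad\E\zeta_{S,t}^2=1 .
\]
Let $P$ be a regular solution on $[\tau,T]$, where $0<\tau\le T$. For $\tau=T$ this just means $P_S(T)=\bG$. We extend $P$ to the left by a length independent of $\tau$.

{\it Step 1: $|P_S(\tau)|\le C$.} We may assume $\tau<T$. Start \eqref{cl} from $X(\tau)=\zeta_{S,\tau}e$, with $e$ deterministic, and put $h=-\bS Y$. Then $X=X^{\rm fr}+X^h$, where $dX^{\rm fr}=(\bA X^{\rm fr})\dW$ and $X^{\rm fr}(\tau)=X(\tau)$. Hence $\bN_\tau h=-\bS\,\mathcal Y_\tau X^{\rm fr}$, and so $\|h\|\le C|e|$. The usual SDE estimate and \eqref{est} now give $|P_S(\tau)e|=\|Y_0(\tau)\|\le C|e|$.

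{\it Step 2: invertibility to the left of $\tau$.} Let $0<t<\tau$ with $\tau-t\le\varepsilon\le1$. Put $\zeta=\zeta_{S,t}$, and let $v$ be deterministic and square integrable on $[t,\tau]$. On this interval define
\[
dX=(\zeta v)\dW,\quad X(t)=0,\qquad Y=\iota P(\tau)X+\zeta P_S^\sharp(\tau)v,\qquad h=\zeta v-\bA X .
\]
On $(\tau,T]$ continue by \eqref{cl}, with $h=-\bS Y$. Then $X=X^h$, and $\|X\mathbf 1_{[t,\tau]}\|\le C\sqrt\varepsilon\|v\|$.

By \eqref{Ito}, $Y$ solves the backward equation of \eqref{FB} with the additional free term
\[
g=-\big(\zeta P_S(\tau)\iota^\top v+\bC Y+\bQ X\big)\mathbf 1_{[t,\tau]} .
\]
Step 1 gives $\|g\|\le C\|v\|$. Since $g$ is supported in an interval of length at most $\varepsilon$, \eqref{est} yields $\|Y-\mathcal Y_tX\|\le C\sqrt\varepsilon\|v\|$. Moreover,
\[
h+\bS Y=\Big[\zeta\big(I+\bS_SP_S^\sharp(\tau)\big)v+\big(\bS\iota P(\tau)-\bA\big)X\Big]\mathbf 1_{[t,\tau]} .
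\]
Combining these facts with $\|h\|\ge(1-C\sqrt\varepsilon)\|v\|$ and $\|h\|\le c\|\bN_th\|$, we obtain
\[
\|v\|\le c\,\big\|\big(I+\bS_S(\cdot)P_S^\sharp(\tau)\big)v\big\|+C\sqrt\varepsilon\|v\| .
\]
Fix $\varepsilon$ with $C\sqrt\varepsilon\le\frac12$. Take for $v$ a rational vector times the indicator of an interval, and apply Lebesgue's differentiation theorem. This gives
\[
\big|\big(I+\bS_S(s)P_S^\sharp(\tau)\big)^{-1}\big|\le2c\qquad\text{for a.e. }s\in((\tau-\varepsilon)^+,\tau).
\]

{\it Step 3: extension.} For these $s$, the matrices $D_S^{-1}$ are bounded by $4c$ on a ball around $(P_S(\tau))_S$ whose radius does not depend on $\tau$. On that ball, the vector field of \eqref{Ric} is bounded and Lipschitz in $P$. By Step 1 the constants do not depend on $\tau$. Picard iteration therefore extends the regular solution by a fixed length, or up to time $0$. Starting at $\tau=T$, finitely many steps cover $[0,T]$.

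{\it Necessity.} Let $P$ be regular on $[0,T]$. Solving $\bN_th=f$ amounts to solving \eqref{FB} with $X(t)=0$ and forward coefficient $b=\bA X-\bS Y+f$, and then setting $h=f-\bS Y$. Substitute $\varphi=Y-\iota PX-P^\sharp b$. The relation defining $b$ becomes
\[
b=KX+D^{-1}(f-\bS\varphi).
\]
Given this, \eqref{Ito} and \eqref{Ric} show that the backward equation is equivalent to
\[
-d\varphi_0=\big[\bC\varphi+(P\iota^\top+\bC P^\sharp)D^{-1}(f-\bS\varphi)\big]ds-\sum_{i=1}^d\varphi_i\,dW_i,\qquad\varphi_0(T)=0 .
\]
This BSDE does not contain $X$, so it determines $\varphi$ uniquely. The SDE $dX=b\dW$ then determines $X$, and hence $Y$ and $h$. All coefficients are bounded filtering matrices, so $f\mapsto h$ is bounded uniformly in $t$.

{\it Uniqueness.} For two regular solutions $P$ and $\widetilde P$,
\[
D_S^{-1}-\widetilde D_S^{-1}=D_S^{-1}\bS_S(\widetilde P_S^\sharp-P_S^\sharp)\widetilde D_S^{-1}.
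\]
Thus the derivative of $P-\widetilde P$ is bounded by a constant times $\max_S|P_S-\widetilde P_S|$, and Gronwall's inequality gives $P=\widetilde P$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
In case (a), uniform invertibility follows from Lemma \ref{L1}(ii).

In case (b), apply Lemma \ref{L2} to \eqref{OS} with the leaders removed. Then $X=x$ and $\bN_t=N_t^\sF$, so it suffices to construct a regular solution $P_S=(\pi_{S,j})_{j\in\sF}$. We seek one with $\pi_{S,j}=\pi_{S\cup I_*,j}\ge0$. Put
\[
\Pi=\mathrm{diag}(0,1,\dots,1),\qquad a=(1,A_1,\dots,A_d)^\top,\qquad \Gamma_S=\sum_{j\in\sF}\pi_{S,j}^+\Sigma_{j,S}\ge0 .
\]
The rows and columns of each $\Sigma_{j,S}$ with index in $\DD\setminus I_*$ vanish. For $P$ of the stated form we therefore have $D_S=I+\Gamma_S\Pi$ and $K_S=A-\Gamma_S'a$, where
\[
\Gamma_S':=(I+\Gamma_S\Pi)^{-1}\Gamma_S=\Gamma_S^{1/2}\big(I+\Gamma_S^{1/2}\Pi\Gamma_S^{1/2}\big)^{-1}\Gamma_S^{1/2}.
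\]
Here $0\le\Gamma_S'\le\Gamma_S$ and $(I+\Gamma_S\Pi)^{-1}=I-\Gamma_S'\Pi$. System \eqref{Ric} becomes
\begin{equation}\tag{A.5}\label{scalar}
\dot\pi_{S,j}+(2A_0-a^\top\Gamma_S'a)\pi_{S,j}+\sum_{i=1}^dA_i^2\pi_{S\cup\{i\},j}+Q_j=0,\qquad\pi_{S,j}(T)=G_j .
\end{equation}

The equations with $S\supseteq I_*$ form a closed, locally Lipschitz system. Variation of constants and downward induction on $S$ show that its maximal solution is nonnegative. Since $a^\top\Gamma_S'a\ge0$, Gronwall's inequality bounds $\sum_{S,j}\pi_{S,j}$, so the solution exists on $[0,T]$. For the other sets put $\pi_{S,j}=\pi_{S\cup I_*,j}$. Then \eqref{scalar} holds for all $S$, because $\Sigma_{j,S}=\Sigma_{j,S\cup I_*}$. Finally $|D_S^{-1}|\le1+|\Gamma_S|$, so the solution is regular.

In both cases, Lemma \ref{L1}(i) gives a unique Nash equilibrium. Let $x^{\rm fr}$ be the uncontrolled state, let $f=\sum_{k\in\sL}B_ku_k$, and let $w$ be the followers' total input. Then
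\[
x=x^{\rm fr}+\cL_0(f+w),\qquad N_0^\sF(f+w)=f-\sum_{j\in\sF}\Sigma_j\cL_0^*\cQ_jx^{\rm fr}.
\]
This proves \eqref{M}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
We first show that $\bN_t$ is uniformly invertible if and only if $N_t^\sL$ is. Write $h=(w,(w^{kj}))$, $x=\cL w$ and $y^{kj}=\cL w^{kj}$, and define $p^l$ as in the last line of \eqref{OS}. The equation $\bN h=(f,(f^{kj}))$ reads
\[
N^\sF w+\sum_{k\in\sL}\Sigma_kp^k=f,\qquad w^{kj}+\Sigma_jp^k=f^{kj}.
\]
Insert the second relation into the definition of $p^k$. Since $(N^\sF)^*=I+\sum_j\cL^*\cQ_j\cL\Sigma_j$, we obtain
\begin{equation}\tag{A.6}\label{pk}
p^k=\cM^*\Big(\cQ_kx+\sum_{j\in\sF}\cQ_j\cL f^{kj}\Big).
\end{equation}
With $z=N^\sF w$ we have $x=\cM z$, and the first relation becomes
\[
N^\sL z=f-\sum_{k\in\sL}\sum_{j\in\sF}\Sigma_k\cM^*\cQ_j\cL f^{kj}.
\]
Conversely, each solution $z$ yields exactly one $h$, through $w=(N^\sF)^{-1}z$, formula \eqref{pk} and $w^{kj}=f^{kj}-\Sigma_jp^k$. These substitutions are bounded uniformly in $t$ by Theorem \ref{T1}. The equivalence follows; for the ``only if'' part take $f^{kj}=0$.

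By Lemma \ref{L2}, statement (i) is therefore equivalent to uniform invertibility of $N_t^\sL$. By Lemma \ref{L1}(ii), it holds when $\kappa_\sL<2$.

Now assume (i). Then $N_0^\sL$ is invertible, so the equilibrium exists and is unique by Lemma \ref{L1}(i) and Theorem \ref{T1}. To identify it, start \eqref{cl} from $X(0)=(x_0,0)$. This gives a solution of \eqref{OS}. Put $u_l=-R_l^{-1}B_l^\top\E_{I_l}p^l$, which is \eqref{fb}. Since $B_lu_l=-\Sigma_lp^l$, the process $x$ is the corresponding state. The relation $p^j=\cL_0^*\cQ_jx$ gives \eqref{FOC} for the followers. The computation leading to \eqref{pk} gives $p^k=\cM_0^*\cQ_kx$, and hence \eqref{FOC} for the leaders. Finally, \eqref{filter} is \eqref{dDelta} with $b=KX$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P1}]
By \eqref{Ninv}, $\cM_t=\cL_t-\cL_t\bar\Sigma_\sF^{1/2}\Psi_t\bar\cQ_\sF^{1/2}\cL_t$. Multiplying by $\bar\cQ_\sL^{1/2}$ on the left and by $\bar\Sigma_\sL^{1/2}$ on the right gives the bound on $\gamma_\sL$. For $x=\cL_tf$, It\^o's formula gives
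\[
\frac{d}{ds}\E|x|^2\le\E\big[-\lambda|x|^2+2\sqrt a\,|x||f|+|f|^2\big]\le-\frac\lambda2\E|x|^2+\Big(1+\frac{2a}\lambda\Big)\E|f|^2 .
\]
Integration over $[t,T]$ gives the bound on $\cL_t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
(i) {\it Step 1: the data.} Put
\begin{gather*}
\mu=\frac{\gamma+1}2,\qquad\nu=\frac{\gamma-1}2,\qquad g=\frac{5\nu^2}{4\mu^2+\nu^2}\in(0,1),\\
s_1=1,\qquad s_2=\frac{\nu}{g\mu},\qquad q_1=5\mu,\qquad q_2=\frac{5\nu}4 .
\end{gather*}
Let $T=5$, $A=0$, $B_{li}=0$ for $i\ge1$, and $\chi_m=\mathbf 1_{(m-1,m]}$. Both followers have
\[
B_{j0}=\chi_1,\qquad R_j=8,\qquad Q_j=(1-g)\chi_4,\qquad G_j=g .
\]
The leaders have $R_k=1$ and
\[
B_{k0}=s_1\sqrt{\tfrac{1\pm\sigma}2}\,\chi_3+s_2\sqrt{\tfrac{1\mp\sigma}2}\,\chi_5,\qquad
Q_k=(1\mp\rho)q_1^2\chi_2,\qquad G_k=(1\pm\rho)q_2^2,
\]
with upper signs for $k=3$ and lower signs for $k=4$. Directly from \eqref{index}, $\sigma_\sL=\sigma$ and $\rho_\sL=\rho$.

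{\it Step 2: the followers' reaction.} Start the game at time $t$ from $x_0$, where $x_0=0$ unless $t=0$. Extend all processes by zero before $t$. Let $f$ be a drift input supported in $(2,3]\cup(4,5]$, and put
\[
z=\Big(\frac1{s_1}\int_2^3f\,ds,\ \frac1{s_2}\int_4^5f\,ds\Big)^\top,\qquad y=\big(-q_1x(1),\ q_2x(5)\big)^\top .
\]
The state equals $x(1)$ on $[1,2]$ and $x(1)+s_1z_1$ on $[3,4]$. Also $x(5)=x(1)+s_1z_1+s_2z_2$. The followers' conditions \eqref{FOC} therefore give
\[
x(1)=x_0-\tfrac14\mathcal E_t\big(x(1)+s_1z_1+gs_2z_2\big),\qquad
\mathcal E_t:=\int_{t\wedge1}^1\E\big[\,\cdot\,\big|\cF_s^{\{1,3\}}\big]ds .
\]
The operator $\mathcal E_t$ is self-adjoint on $L^2(\cF_T)$, with $0\le\mathcal E_t\le I$. Hence $\Lambda_t=\mathcal E_t(4I+\mathcal E_t)^{-1}$ is self-adjoint with spectrum in $[0,\frac15]$. Solving for $x(1)$, we find
\begin{equation}\tag{A.7}\label{yz}
y=\sH(\Lambda_t)z+(I-\Lambda_t)x_0\begin{pmatrix}-q_1\\q_2\end{pmatrix},\qquad
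\sH(\lambda)=\begin{pmatrix}q_1s_1\lambda&q_1s_2g\lambda\\q_2s_1(1-\lambda)&q_2s_2(1-g\lambda)\end{pmatrix}.
\end{equation}
For $t\le1$, the operator $\Lambda_t$ multiplies constants by $\lambda_t=(1-t)/(5-t)$, and $\E\Lambda_t=\lambda_t\E$.

{\it Step 3: the gain.} The parameters were chosen so that
\[
\sH(\tfrac15)=\begin{pmatrix}\mu&\nu\\\nu&\mu\end{pmatrix},\qquad
\sH(0)=\begin{pmatrix}0&0\\5\nu/4&5\mu/(5-g)\end{pmatrix}.
\]
The first matrix has eigenvalue $\gamma$ on $(1,1)^\top$ and eigenvalue $1$ on $(1,-1)^\top$. Since $\gamma\ge2$, the second satisfies $|\sH(0)|^2\le\frac{25}{32}(\gamma^2+1)\le\gamma^2$. As $\sH$ is affine, $|\sH(\lambda)|\le\gamma$ on $[0,\frac15]$. The spectral theorem then gives $\|\sH(\Lambda_t)\|\le\gamma$.

For the input $\bar\Sigma_\sL^{1/2}v$ we have $f=(s_1\chi_3+s_2\chi_5)\E_{\{2,3\}}v_0$, so $\|z\|\le\|v\|$. With $x_0=0$,
\[
\big\|\bar\cQ_\sL^{1/2}\cM_t\bar\Sigma_\sL^{1/2}v\big\|=\|y\|\le\gamma\|v\| .
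\]
Equality holds for $t=0$ and $v=(\chi_3+\chi_5,0,0,0)$. Thus $\gamma_\sL=\gamma$. If $\kappa:=\sigma\rho\gamma<2$, Theorem \ref{T2} provides a regular solution.

{\it Step 4: nonexistence for $\kappa=2$.} Let $t\le1$, $Z=\mathrm{diag}(1,-1)$ and $\sH=\sH(\lambda_t)$. The state cost of leader $k$ is $\frac12\E\langle(I\mp\rho Z)y,y\rangle$. The first variation of $J_k$ vanishes in all deterministic directions exactly when
\begin{equation}\tag{A.8}\label{Eu}
\E u_k=-B_{k0}\,\big(\chi_3/s_1,\ \chi_5/s_2\big)\,\sH^\top(I\mp\rho Z)\,\E y .
\end{equation}
These two relations imply
\[
\E z=-\frac12\sum_\pm(I\pm\sigma Z)\sH^\top(I\mp\rho Z)\E y=-(\sH^\top-\sigma\rho Z\sH^\top Z)\E y .
\]
By \eqref{yz}, every equilibrium therefore satisfies
\begin{equation}\tag{A.9}\label{Xi}
\Xi(\lambda_t)\,\E y=(1-\lambda_t)x_0\begin{pmatrix}-q_1\\q_2\end{pmatrix},\qquad
\Xi:=I+\sH\sH^\top-\sigma\rho\,\sH Z\sH^\top Z .
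\end{equation}
At $\lambda_0=\frac15$ we have $\sH Z\sH^\top Z=(\mu^2-\nu^2)I=\gamma I$. So $\Xi(\frac15)$ is symmetric, with eigenvalue $2-\kappa$ on $(1,-1)^\top$ and eigenvalue $1+\gamma^2-\kappa>0$ on $(1,1)^\top$. If $\kappa=2$, multiplying \eqref{Xi} at $t=0$ by $(1,-1)$ gives $(q_1+q_2)x_0=0$. Hence no equilibrium exists for $x_0\ne0$.

{\it Step 5: no regular solution for $\kappa\ge2$.} In this case $\det\Xi(\frac15)\le0$. If $r^\top$ is the second row of $\sH(0)$, then
\[
\det\Xi(0)=1+|r|^2+\sigma\rho\,r^\top Zr\ge1 .
\]
So $\Xi(\lambda_t)\bar y=0$ for some $t\in[0,1)$ and some $\bar y\in\R^2\setminus\{0\}$. Define deterministic controls by the right side of \eqref{Eu}, with $\bar y$ in place of $\E y$. From the zero state at time $t$, they produce $y=\bar y$.

Since $y$ and these controls are deterministic, the first variation in a random direction equals that in its mean direction, and so it vanishes. By convexity, the controls form a nonzero equilibrium of the leaders' game on $[t,T]$ with $\xi=0$. By Lemma \ref{L1}(i), $N_t^\sL$ is not injective. The last assertion of Theorem \ref{T2} excludes a regular solution.

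(ii) Let $T=1$, $A=0$ and $\sH=\sH(\frac15)$, with zero diffusion. Give the two followers the same information and the data
\[
R_j=I,\qquad B_{j0}=\sH\big(\tfrac12(I\pm\sigma Z)\big)^{1/2},\qquad Q_j=0,\qquad G_j=I\mp\rho Z .
\]
The drift block of $\bar\Sigma_\sF$ is $\sH^2\E_{I_1}$, and the mean terminal weight is $I$. Hence $\sigma_\sF=\sigma$, $\rho_\sF=\rho$ and $\gamma_\sF=|\sH|=\gamma$. Taking expectations in \eqref{FOC} with $u_\sL=0$ gives $\Xi(\frac15)\E x(1)=x_0$. For $\kappa=2$ and $x_0=(1,-1)^\top$ this has no solution.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T4}]
If (ii) holds, then $\kappa_\sL=0$ by Remark \ref{Rindex}, and Theorem \ref{T2} gives (i).

Suppose that (ii) fails. Consider the nonzero measures $\mathfrak m_k=Q_k\,ds+G_k\delta_T$ on $[0,T]$, and put
\[
\mathfrak m=\frac{\mathfrak m_3}{\mathfrak m_3([0,T])}-\frac{\mathfrak m_4}{\mathfrak m_4([0,T])} .
\]
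This signed measure is nonzero and has total mass zero. Its density $q$ on $[0,T)$ is therefore nonzero. For $r\in[0,T]$ let $\psi_r(s)=1+(r-s)^+$ and $U(r)=\int_0^r(r-s)^2q(s)\,ds$. Then $\int\psi_r^2\,d\mathfrak m=U(r)+U'(r)$. If this vanished for all $r$, then $U(0)=0$ would give $U=0$, and so $q=U'''/2=0$. We can thus fix $r$ such that $\psi=\psi_r$ satisfies $\int\psi^2d\mathfrak m\ne0$.

It follows that the continuous vectors
\[
\eta_k(s)=\Big(\psi(s)^{-2}\int_{[s,T]}\psi^2\,d\mathfrak m_k,\ \ \mathfrak m_k([s,T])\Big),\qquad k=3,4,
\]
are linearly independent at $s=0$, and hence on some interval $[0,\varepsilon]$. On that interval the equations
\[
b_3+b_4=(1,1),\qquad\langle\eta_3,b_3\rangle=-R_3,\qquad\langle\eta_4,b_4\rangle=-R_4
\]
have a bounded measurable solution. Set $b_3=b_4=0$ after time $\varepsilon$.

Take $A=0$. For the leaders take $(B_{k1},B_{k2})=b_k$ and $B_{k0}=B_{k3}=0$. Give both followers the data $B_j=(\mathbf 1_{[0,r]},0,0,0)^\top$, $R_j=2$, $Q_j=0$ and $G_j=1$. By \eqref{FOC}, their total drift is $-\mathbf 1_{[0,r]}(s)\E[x(T)|\cF_s^{\{1,3\}}]$.

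Let $(f_1,f_2)=b_3u_3+b_4u_4$ and $\hat f_1=\E_{\{1,3\}}f_1$. The state after the followers' reaction is
\[
x(s)=\psi(s)\Big[\frac{x_0}{\psi(0)}+\int_0^s\frac{\hat f_1}\psi\,dW_1\Big]+\int_0^s(f_1-\hat f_1)\,dW_1+\int_0^sf_2\,dW_2 .
\]
Indeed, $\psi(T)=1$, so the bracket equals $\E[x(T)|\cF_s^{\{1,3\}}]$. Since $\psi'=-\mathbf 1_{[0,r]}$, this process has the required drift and diffusion.

Now let $u_3=u_4=c\,\mathbf 1_{[0,\varepsilon]}$ with $c\in\R$, so that $f_1=f_2=c\,\mathbf 1_{[0,\varepsilon]}$. By It\^o's isometry and Fubini's theorem, the first variation of leader $k$'s cost in a direction $v\in\mathcal U_k$ is
\[
c\int_0^\varepsilon\big(R_k+\langle\eta_k,b_k\rangle\big)\E v\,ds=0 .
\]
By convexity, every $c$ gives a Stackelberg-Nash equilibrium, whatever $x_0$ is. So (i) fails.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AFIJ} H. Abou-Kandil, G. Freiling, V. Ionescu, G. Jank, {\it Matrix Riccati Equations in Control and Systems Theory}, Birkh\"auser, Basel, 2003.

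\bibitem{BCS} A. Bensoussan, S. Chen, S. P. Sethi, The maximum principle for global solutions of stochastic Stackelberg differential games, {\it SIAM J. Control Optim.} 53 (2015), 1956--1981.

\bibitem{CX} D. Chang, H. Xiao, Linear quadratic nonzero sum differential games with asymmetric information, {\it Math. Probl. Eng.} (2014), 262314.

\bibitem{CS} W. Chen, J. Shi, General leader-follower linear-quadratic stochastic graphon games with indefinite control weights, arXiv:2609.24185, 2026.

\bibitem{DX} V. DeMiguel, H. Xu, A stochastic multiple-leader Stackelberg model: analysis, computation, and application, {\it Oper. Res.} 57 (2009), 1220--1235.

\bibitem{ES} B. Efron, C. Stein, The jackknife estimate of variance, {\it Ann. Statist.} 9 (1981), 586--596.

\bibitem{Ei} T. Eisele, Nonexistence and nonuniqueness of open-loop equilibria in linear-quadratic differential games, {\it J. Optim. Theory Appl.} 37 (1982), 443--468.

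\bibitem{En} J. C. Engwerda, On the open-loop Nash equilibrium in LQ-games, {\it J. Econom. Dynam. Control} 22 (1998), 729--762.

\bibitem{FHH} X. Feng, Y. Hu, J. Huang, Linear-quadratic two-person differential game: Nash game versus Stackelberg game, local information versus global information, {\it ESAIM Control Optim. Calc. Var.} 30 (2024), 47.

\bibitem{Ha} S. Hamad\`ene, Nonzero sum linear-quadratic stochastic differential games and backward-forward equations, {\it Stoch. Anal. Appl.} 17 (1999), 117--130.

\bibitem{HS} C. Hao, J. Shi, An $\alpha$-potential game approach to $N$-player stochastic linear-quadratic differential games, arXiv:2608.04386, 2026.

\bibitem{HJX} M. Hu, S. Ji, X. Xue, Linear quadratic problems for fully coupled forward-backward stochastic control systems, arXiv:1902.09758, 2019.

\bibitem{KS} D. Kremer, R. \c{S}tefan, Non-symmetric Riccati theory and linear quadratic Nash games, {\it Proc. MTNS}, Notre Dame, 2002.

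\bibitem{LMW} Q. L\"u, B. Ma, H. Wang, Stackelberg stochastic linear-quadratic differential games: a closed-loop equilibrium approach, arXiv:2604.22317, 2026.

\bibitem{LR} D. L. Lukes, D. L. Russell, A global theory for linear-quadratic differential games, {\it J. Math. Anal. Appl.} 33 (1971), 96--123.

\bibitem{MWZZ} J. Ma, Z. Wu, D. Zhang, J. Zhang, On well-posedness of forward-backward SDEs: a unified approach, {\it Ann. Appl. Probab.} 25 (2015), 2168--2214.

\bibitem{MY} L. Mou, J. Yong, Two-person zero-sum linear quadratic stochastic differential games by a Hilbert space method, {\it J. Ind. Manag. Optim.} 2 (2006), 95--117.

\bibitem{PZ} P. Plank, Y. Zhang, Learning distributed equilibria in linear-quadratic stochastic differential games: an $\alpha$-potential approach, arXiv:2602.16555, 2026.

\bibitem{Sh} H. D. Sherali, A multiple leader Stackelberg model and analysis, {\it Oper. Res.} 32 (1984), 390--404.

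\bibitem{SWX16} J. Shi, G. Wang, J. Xiong, Leader-follower stochastic differential game with asymmetric information and applications, {\it Automatica} 63 (2016), 60--73.

\bibitem{SWX20} J. Shi, G. Wang, J. Xiong, Stochastic linear quadratic Stackelberg differential game with overlapping information, {\it ESAIM Control Optim. Calc. Var.} 26 (2020), 83.

\bibitem{SS} Y. Si, J. Shi, An overlapping information linear-quadratic Stackelberg stochastic differential game with two leaders and two followers, arXiv:2401.08112, January 2024.

\bibitem{St} H. von Stackelberg, {\it The Theory of the Market Economy}, Oxford University Press, 1952.

\bibitem{Xi} J. Xiong, {\it An Introduction to Stochastic Filtering Theory}, Oxford University Press, 2008.

\bibitem{Y02} J. Yong, A leader-follower stochastic linear quadratic differential game, {\it SIAM J. Control Optim.} 41 (2002), 1015--1041.

\bibitem{Y13} J. Yong, Linear-quadratic optimal control problems for mean-field stochastic differential equations, {\it SIAM J. Control Optim.} 51 (2013), 2809--2838.

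\bibitem{Zh} J. Zhang, {\it Backward Stochastic Differential Equations: From Linear to Fully Nonlinear Theory}, Springer, New York, 2017.

\end{thebibliography}

\end{document}
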